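\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\om}{\overline{m}}
\newcommand{\oT}{\overline{T}}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{Efficient online estimation of the asymptotic variance\\ of averaged stochastic gradient algorithms in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference based on an averaged stochastic gradient algorithm requires its asymptotic variance. We estimate this operator in a separable Hilbert space, in one pass, without Hessians and without inverting an operator. Under the assumptions for which Godichon-Baggioni obtained a quadratic mean rate slower than $n^{-1/4}$, our rate is $n^{-1/2}$. It becomes $n^{-1/(2-\beta)}$ when the stochastic gradient is $\beta$-H\"older in quadratic mean. These rates are dimension free, cost at most three gradient evaluations per observation on average, and are minimax even among offline estimators. For smooth problems we also attain the optimal constant: the estimate satisfies a Central Limit Theorem in the Frobenius norm and is asymptotically efficient. For this, the number of evaluations per observation may tend to infinity arbitrarily slowly, and we prove that it cannot in general remain bounded. The results apply to logistic regression and to geometric quantiles.
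\end{abstract}

\section{Introduction}

When the observations are curves or long vectors, many estimation problems amount to finding
\[
m=\arg\min_{h\in H}G(h),\qquad G(h)=\E[g(X,h)],
\]
in a separable Hilbert space $H$. The algorithm of Robbins and Monro \cite{RM}, averaged as in \cite{Rup,PJ}, does so in one pass over the data. Its normalized error is asymptotically Gaussian with variance $\Sigma=\Gamma^{-1}S\Gamma^{-1}$, where $\Gamma$ is the Hessian of $G$ at $m$ and $S$ is the covariance of the stochastic gradient at $m$. To assess the error, one would like to estimate $\Sigma$ during the same pass.

\medskip

For steps of order $n^{-\alpha}$, with $1/2<\alpha<1$, Godichon-Baggioni \cite[Theorem 4.1]{GB} gave a recursive estimate whose mean squared Frobenius error is $O(n^{-a})$ for any chosen $a<(1-\alpha)/2$. Thus $a<1/4$. In finite dimension, the exponent has since been raised to $1-\alpha$ \cite{WZLW,NH}, and it cannot be raised further if only the iterates are observed \cite{NH,BNS}. A faster method must therefore extract more from each observation. We do so by evaluating the gradient of the current observation at a few additional points.

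\medskip

We first determine the optimal rate. If the stochastic gradient is $\beta$-H\"older in quadratic mean, $0\le\beta\le1$, our estimate has mean squared error $O(n^{-1/(2-\beta)})$, and no estimator based on the whole sample has a better worst-case rate. The case $\beta=0$ adds nothing to the assumptions of \cite{GB}, and its exponent $1/2$ exceeds $1-\alpha$ for every admissible $\alpha$. In both examples of \cite{GB}, one has $\beta=1$ and the rate is $1/n$.

Our main result concerns the constant. Under smoothness conditions, we obtain
\[
\Sigma_n-\Sigma=\frac1n\sum_{i=1}^n\psi(X_i)+o(n^{-1/2})\quad\text{in quadratic mean},
\]
where $\psi$ is the efficient influence function of $\Sigma$. The operator $\psi(X_i)$ involves the Hessian of $g(X_i,\cdot)$, in general in infinitely many directions. Nevertheless, any number of gradient evaluations per observation that tends to infinity is enough. An example shows that this condition is also necessary.

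\medskip

Section \ref{sec:ass} lists the assumptions and Section \ref{sec:sgd} collects the properties of the iterates that we need. Section \ref{sec:var} reviews earlier estimators, defines the new one and states the results. Examples are treated in Section \ref{sec:app}. The proofs occupy Section \ref{sec:proofs} and the Appendix.

\section{Assumptions}\label{sec:ass}

We write $\|\cdot\|$ for the norm of $H$, $\|\cdot\|_{op}$ for the operator norm, and $\mathcal S(H)$ for the Hilbert space of Hilbert--Schmidt operators with the Frobenius norm $\|\cdot\|_F$. The gradient $\nabla g$ is taken in the second variable and is jointly measurable. Let $\cB$ be the open ball with centre $m$ and some radius $\epsilon>0$. The following conditions are those of \cite[Theorem 4.1]{GB}.
\begin{itemize}
\item[\textbf{(A1)}] $G$ is convex and differentiable, $\nabla G(h)=\E[\nabla g(X,h)]$ for all $h$, and $\nabla G(m)=0$.
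\item[\textbf{(A2)}] $G$ has a continuous Hessian $\Gamma_h$ almost everywhere, and $\|\Gamma_h\|_{op}$ is bounded on bounded sets.
\item[\textbf{(A3)}] For some $\lambda>0$, $\Gamma:=\Gamma_m\ge\lambda I$. For $h\in\cB$, $\Gamma_h$ has an orthonormal eigenbasis and $\Gamma_h\ge\frac\lambda2I$.
\item[\textbf{(A4)}] $\|\nabla G(h)-\Gamma(h-m)\|\le C_\epsilon\|h-m\|^2$ on $\cB$.
\item[\textbf{(A5)}] $\E\|\nabla g(X,h)\|^{2p}\le L_p(1+\|h-m\|^{2p})$ on $H$: \textbf{(a)} for $p=1,2$; \textbf{(b)} for every integer $p\ge1$.
\item[\textbf{(A6)}] The map $\varphi(h)=\E[\nabla g(X,h)\otimes\nabla g(X,h)]$ satisfies $\|\varphi(h)-\varphi(m)\|_F\le C'_\epsilon\|h-m\|$ on $\cB$.
\end{itemize}
A reference to \textbf{(A5)} includes both parts unless stated otherwise. We use two further conditions.
\begin{itemize}
\item[\textbf{(A7)}] For some $\beta\in[0,1]$ and all distinct $h,h'\in\cB$,
\[
\E\|\nabla g(X,h)-\nabla g(X,h')\|^2\le C_\beta\|h-h'\|^{2\beta}.
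\]
\item[\textbf{(A8)}] \textbf{(a)} The map $h\mapsto\nabla g(X,h)$ is continuously Fr\'echet differentiable from $\cB$ into $L^2(\PP;H)$. Its derivative at $m$ is $v\mapsto A(X)v$, where each $A(x)$ is bounded and self-adjoint.

\textbf{(b)} The maps $h\mapsto\Gamma_h$ (for $\|\cdot\|_{op}$) and $\varphi$ (for $\|\cdot\|_F$) have Lipschitz derivatives on $\cB$.
\end{itemize}
With $\beta=0$, \textbf{(A7)} is a consequence of \textbf{(A5a)}. Assumption \textbf{(A8)} is needed only for efficiency. After reducing $\epsilon$, it implies \textbf{(A7)} with $\beta=1$.

\begin{rmq}
We put $u\otimes v=\langle u,\cdot\rangle v$, $\Sym V=(V+V^*)/2$ and $u\odot v=\Sym(u\otimes v)$, so that $\|u\odot v\|_F\le\|u\|\|v\|$. For a random element $Y$ of $H$ or of $\mathcal S(H)$, $\|Y\|_2$ is the square root of the expectation of its squared norm. Throughout,
\[
Z=\nabla g(X,m),\qquad S=\varphi(m),\qquad \Sigma=\Gamma^{-1}S\Gamma^{-1}.
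\]
\end{rmq}

\section{The stochastic gradient algorithm and its average}\label{sec:sgd}

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $m_1$ be bounded and depend at most on $X_1$. With $\gamma_n=c_\gamma n^{-\alpha}$, $c_\gamma>0$ and $1/2<\alpha<1$, set
\[
m_{n+1}=m_n-\gamma_n\nabla g(X_{n+1},m_n),\qquad \om_n=\frac1n\sum_{i=1}^nm_i .
\]
By \cite[Theorem 3.2]{GB}, $\sqrt n(\om_n-m)$ converges in law to $\mathcal N(0,\Sigma)$. Under \textbf{(A1)} to \textbf{(A5a)}, it is shown in \cite{GBLp} that for every $\delta>0$,
\begin{equation}\label{eq:as}
\|\om_n-m\|^2=o\big((\ln n)^{1+\delta}/n\big)\quad a.s.
\end{equation}
The moment bounds below are also from \cite{GBLp}. We prove the lemma in the Appendix because we need to know what the constants depend on.

\begin{lem}\label{lem:sgd}
Under \textbf{(A1)} to \textbf{(A5)}, for all integers $p,n\ge1$,
\begin{equation}\label{eq:mom}
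\E\|m_n-m\|^{2p}\le C_pn^{-p\alpha},\qquad \E\|\om_n-m\|^{2p}\le C_pn^{-p}.
\end{equation}
Here $C_p$ depends only on $p,\alpha,c_\gamma$, a bound on $\|m_1-m\|$ and the constants in the assumptions. If \textbf{(A8)} also holds, then
\begin{equation}\label{eq:lin}
\Big\|\sum_{i=1}^n(m_i-m)+\Gamma^{-1}\sum_{i=1}^n\nabla g(X_i,m)\Big\|_2=o(\sqrt n).
\end{equation}
\end{lem}

\section{Recursive estimation of the asymptotic variance}\label{sec:var}

\subsection{Some existing estimators}

Bounds that were stated for the expected error are squared here, to make them comparable.

A first family of estimators uses the iterates alone. It contains the estimator of Gahbiche and Pelletier \cite{GP}, its recursive form \cite{GB}, and batch means \cite{CLTZ,ZCW}, all with rate about $n^{-(1-\alpha)/2}$. In $\mathbb R^d$, Wei, Zhu, Lyu and Wu \cite{WZLW} obtain $n^{-(1-\alpha)}\ln n$ by bias reduction, and Ni and Huo \cite{NH} obtain $n^{-(1-\alpha)}$ by regressing the increments on the iterates. The latter rate is a lower bound for this family \cite{NH,BNS}.

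A second family estimates $\Gamma$ and inverts it. With stochastic Hessians in $\mathbb R^d$, the rate is $n^{-\alpha}$ in \cite{CLTZ}, and $1/n$ for the ROOT-SGD algorithm in \cite{LHM}. Finite differences replace the Hessians in \cite{CLLZ}. These results are finite dimensional; in infinite dimension $\Gamma$ is not even compact.

The closest construction to ours is that of Li, Kyrillidis, Liu and Caramanis \cite{LKLC}. On a stored sample in $\mathbb R^d$, they approximate $\Gamma^{-1}Z$ by an inner loop of gradient differences and average the outer products. With $T$ inner loops of length $L$, their bound is $T^{-a}+L^{-1}$, where $a<1$, at a cost of order $TL$.

To our knowledge, none of these works provides an asymptotically efficient estimate of $\Sigma$.

\subsection{A recursive estimate with optimal rate}

We start from the identities
\[
\Sigma=\E\big[\Gamma^{-1}Z\otimes\Gamma^{-1}Z\big],\qquad
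\Gamma^{-1}=\sum_{k\ge0}\gamma_{k+1}\prod_{j=1}^k(I-\gamma_j\Gamma).
\]
Each factor is estimated from fresh observations, as in the stochastic Neumann series of \cite{ABH}, by a gradient difference, as in \cite{LKLC}. The series is cut at a random index and reweighted, a classical device \cite{McL,RG}. Two independent copies of it are run, so that their noise does not bias the outer product.

\medskip

\textbf{Blocks.} Let $(b_t)$ be a nondecreasing sequence of positive integers, $n_0=1$ and $n_t=n_{t-1}+2b_t$. Block $t$ is $\{n_{t-1}+1,\dots,n_t\}$. Its two halves are denoted by $I_t$ and $I'_t$.

\medskip

\textbf{Cohorts.} In block $s$ we start a \emph{cohort} of $q_s\le2b_s$ \emph{probes}. The cohort has a centre $c_s\in H$, known at time $n_{s-1}$, and a radius $r_s>0$. For $k\ge1$, put $D_{s,k}(0)=0$ and
\[
D_{s,k}(v)=\frac{\|v\|}{r_s\,b_{s+k}}\sum_{i\in I_{s+k}}\Big[\nabla g\Big(X_i,c_s+r_s\frac v{\|v\|}\Big)-\nabla g(X_i,c_s)\Big],\qquad v\ne0.
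\]
Define $D'_{s,k}$ in the same way from $I'_{s+k}$. Each of the first $q_s$ indices $i$ of block $s$ starts one probe:
\[
v_0=\nabla g(X_i,c_s),\qquad v_k=v_{k-1}-\gamma_kD_{s,k}(v_{k-1}),\qquad u_k=\sum_{j=0}^k\gamma_{j+1}v_j .
\]
The probe also carries $v'_k$ and $u'_k$, computed from the same $v_0$ with $D'_{s,k}$. Set $U_{s,-1}=0$ and
\[
U_{s,k}=\frac1{q_s}\sum_{\text{probes of cohort }s}u_k\odot u'_k,\qquad T_{s,k}=U_{s,k}-U_{s,k-1}.
\]
Let $\oT_{s,k}$ be the projection of $T_{s,k}$ on the closed ball of $\mathcal S(H)$ with centre $0$ and radius $s/(k+1)^3$.

\medskip

\textbf{Lifetimes.} Draw nonnegative integers $\ell_s$, independent of each other and of the data, with
\[
\PP(\ell_s\ge k)=p_{s,k}:=\min\Big\{1,\frac{q_s}{k+1}\Big\}^2,
\qquad\text{and put}\qquad W_{s,k}=\frac{\ind_{\{\ell_s\ge k\}}}{p_{s,k}}\,\oT_{s,k}.
\]
Cohort $s$ is discarded after block $s+\ell_s$.

\medskip

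\textbf{The estimate.} Let $Q_t=q_1+\dots+q_t$ and $\Sigma_1=0$. At the end of block $t$, update
\begin{equation}\label{eq:def}
\Sigma_{n_t}=\frac{Q_{t-1}}{Q_t}\Sigma_{n_{t-1}}+\frac1{Q_t}\sum_{s\le t:\ \ell_s\ge t-s}q_sW_{s,t-s},
\end{equation}
and keep $\Sigma_n=\Sigma_{n_t}$ for $n_t\le n<n_{t+1}$. No observation is stored, and each live probe requires a bounded number of vectors of $H$.

\medskip

Our first choice of parameters is
\begin{equation}\label{eq:I}\tag{I}
b_s=\lceil s^{1-\beta}\rceil,\qquad q_s=1,\qquad c_s=\om_{n_{s-1}},\qquad r_s=s^{-1/2}.
\end{equation}
An observation then costs one gradient evaluation for the descent, one if it starts a probe (at most half of them do), and two for each older live probe. The expected number of such probes is at most $\pi^2/6-1$. The expected total cost up to time $n$ is therefore less than $3n$.

\begin{theo}\label{th:rate}
Suppose \textbf{(A1)} to \textbf{(A7)} hold, and use \eqref{eq:I}. Then for all $n\ge1$,
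\[
\E\|\Sigma_n-\Sigma\|_F^2\le \frac{C}{n^{1/(2-\beta)}},
\]
where $C$ depends only on $\alpha,c_\gamma$, a bound on $\|m_1-m\|$ and the constants in the assumptions. Moreover, even without \textbf{(A5b)}, for every $\delta>0$,
\[
\|\Sigma_n-\Sigma\|_F^2=o\Big(\frac{(\ln n)^{2+\delta}}{n^{1/(2-\beta)}}\Big)\quad a.s.
\]
\end{theo}

The exponent comes from the usual balance between the bias and the variance of a numerical derivative (see \cite{HMN}). It remains optimal when the whole sample is available and computation is free.

\begin{theo}\label{th:lower}
For each $\beta\in[0,1]$ there is a function $g$, with $H=\mathbb R$, having the following property. For every $n$, there are two laws of $X$ which satisfy \textbf{(A1)} to \textbf{(A7)} with $m=0$ and constants independent of $n$, and such that every estimator $\widehat\Sigma_n$ based on $X_1,\dots,X_n$ has, under one of them,
\[
\E|\widehat\Sigma_n-\Sigma|^2\ge\tfrac1{64}\,n^{-1/(2-\beta)}.
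\]
\end{theo}

In particular, the minimax rate under the assumptions of \cite{GB} is $n^{-1/2}$.

\begin{rmq}
The algorithm needs a valid $\beta$, and $\beta=0$ is always valid. It needs no other information on the problem. The operator $\Sigma_n$ may fail to be nonnegative. Taking its positive part, which is a projection on a closed convex set containing $\Sigma$, does not increase the error.
\end{rmq}

\subsection{An asymptotically efficient estimate}

Let $(b_s)$ be nondecreasing, with $b_s\to\infty$, $b_{s+1}/b_s\to1$ and $b_s\le s^{1/4}$. Our second choice is
\begin{equation}\label{eq:II}\tag{II}
q_s=2b_s,\qquad c_s=m_{n_{s-1}},\qquad r_s=1/s.
\end{equation}
It differs from \eqref{eq:I} in two ways. First, every observation now starts a probe and is used at many stages of older probes. Reusing observations to reduce a variance is the principle of incomplete $U$-statistics \cite{Blom}; see also \cite{CCS} for randomly truncated series. Second, the centres are the iterates \emph{before} averaging. The first-order error caused by the centres depends only on their mean, which is then essentially $\om_n$.

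Since $\sum_{k\ge1}\min\{1,q/(k+1)\}^2\le2q$, an observation of block $t$ costs on average at most $2+4q_t^2\le18b_t^2$ evaluations. Hence, given any $\kappa_n\to\infty$, one can choose $(b_s)$ so that the expected total cost is at most $n\kappa_n$ for all large $n$.

Under \textbf{(A8)}, let $F(h)=\Gamma_h^{-1}\varphi(h)\Gamma_h^{-1}$ and
\begin{align*}
\psi_\infty(X)&=\Gamma^{-1}(Z\otimes Z-S)\Gamma^{-1}-2\Sym\big(\Gamma^{-1}(A(X)-\Gamma)\Sigma\big),\\
\psi(X)&=\psi_\infty(X)-F'(m)[\Gamma^{-1}Z].
\end{align*}
To express optimality, let $f$ be bounded with $\E f(X)=0$. For small $\theta$, write $\E_{\theta f}$ for the expectation when the law of $X$ is multiplied by $1+\theta f$. Let $\Sigma(\theta f)$ be the operator $\Gamma^{-1}S\Gamma^{-1}$ of this perturbed problem, taken at its unique critical point near $m$.

\begin{theo}\label{th:eff}
Suppose \textbf{(A1)} to \textbf{(A6)} and \textbf{(A8)} hold, and use \eqref{eq:II}. Then
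\begin{equation}\label{eq:eff}
\E\Big\|\Sigma_n-\Sigma-\frac1n\sum_{i=1}^n\psi(X_i)\Big\|_F^2=o\Big(\frac1n\Big).
\end{equation}
Consequently $\sqrt n(\Sigma_n-\Sigma)$ converges in law in $\mathcal S(H)$ to the centred Gaussian with the covariance of $\psi(X)$, and
\[
\lim_{n\to\infty}n\,\E\|\Sigma_n-\Sigma\|_F^2=\E\|\psi(X)\|_F^2 .
\]
The function $\psi$ is the efficient influence function of $\Sigma$. In particular, all estimators $\widehat\Sigma_n$ based on $X_1,\dots,X_n$ satisfy
\begin{equation}\label{eq:lam}
\sup_{\mathcal E}\liminf_{n\to\infty}\max_{f\in\mathcal E}\ n\,\E_{f/\sqrt n}\big\|\widehat\Sigma_n-\Sigma(f/\sqrt n)\big\|_F^2\ge\E\|\psi(X)\|_F^2,
\end{equation}
where $\mathcal E$ ranges over the finite sets of bounded centred functions.
\end{theo}

The cost cannot be reduced to $O(n)$. Call $\widehat\Sigma_n$ a \emph{gradient estimator} if it accesses the sample only through evaluations $\nabla g(X_i,h)$, $i\le n$. The pairs $(i,h)$ may be chosen adaptively and at random, with any number of passes. Let $N_n$ be the number of evaluations.

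\begin{theo}\label{th:cost}
There is a problem on $H=\ell^2$, satisfying \textbf{(A1)} to \textbf{(A8)}, for which every sequence of gradient estimators such that
\[
\sqrt n(\widehat\Sigma_n-\Sigma)-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)\longrightarrow0\quad\text{in probability}
\]
has $\E[N_n]/n\to\infty$.
\end{theo}

\section{Applications}\label{sec:app}

\subsection{Application to logistic and quantile regression}

Let $g((x,y),h)=\ln(1+e^{-y\langle x,h\rangle})+\frac\mu2\|h\|^2$, with $y\in\{-1,1\}$ and a covariate having moments of all orders. Suppose either that $\mu>0$, or that $\mu=0$, $H=\mathbb R^d$, the covariate has an invertible second moment matrix and a minimizer exists. On bounded sets, the derivatives of $g$ of order $1\le j\le4$ are bounded by $C(1+\|x\|^j)$. The Hessian of $G$ is $\mu I$ plus a nonnegative compact operator. All the assumptions hold with $\beta=1$. Thus \eqref{eq:I} gives the rate $1/n$ and \eqref{eq:II} is efficient.

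In quantile regression of level $\tau$ in $\mathbb R^d$, $\nabla g((x,y),h)=x(\ind_{\{y\le\langle x,h\rangle\}}-\tau)$. Suppose that the covariate is bounded, that the conditional densities of the response are uniformly bounded and Lipschitz, and that $\Gamma$ is invertible. The indicators at $h$ and $h'$ differ with probability $O(\|h-h'\|)$. Theorem \ref{th:rate} applies with $\beta=1/2$ and gives the rate $n^{-2/3}$.

\subsection{Application to geometric quantiles}

Let $g(x,h)=\|x-h\|-\|x\|-\langle h,v\rangle$ with $\|v\|<1$. Suppose that $X$ is not concentrated on a line and that $h\mapsto\E\|X-h\|^{-2}$ is bounded on bounded sets. Then \textbf{(A1)} to \textbf{(A5)} hold \cite{GBLp}. Since
\[
\|\nabla g(x,h)-\nabla g(x,h')\|\le2\|h-h'\|/\|x-h\|
\]
and the gradient is bounded, \textbf{(A6)} and \textbf{(A7)} hold with $\beta=1$. The rate is again $1/n$.

If $\E\|X-h\|^{-3}$ is also bounded on $\cB$, Theorem \ref{th:eff} applies. Indeed, the $j$-th derivative of $\nabla g(x,\cdot)$ is bounded by $C\|x-h\|^{-j}$ for $j\le3$. By Fubini's theorem, the integral of $\|X-\cdot\|^{-3}$ along a given segment of $\cB$ is almost surely finite, so that $X$ avoids this segment. Taking expectations in Taylor's formula with integral remainder gives \textbf{(A8b)}. Assumption \textbf{(A8a)} follows from
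\[
\|\nabla^2g(x,h)-\nabla^2g(x,h')\|_{op}^2\le C\|h-h'\|\big(\|x-h\|^{-3}+\|x-h'\|^{-3}\big).
\]
To check this inequality, use the mean value theorem when $\|h-h'\|\le\frac12\min\{\|x-h\|,\|x-h'\|\}$, and the triangle inequality otherwise.

\section{Proofs}\label{sec:proofs}

The positive constants $C,c$ may change from line to line. Likewise, $\omega_k$ stands for any sequence $C\exp(-ck^{1-\alpha})$, so that it absorbs polynomial factors in $k$. The probes are defined for all $k$, including after their lifetime.

\subsection{Some decompositions of the estimate}

\subsubsection{One cohort}

Let $L$ be self-adjoint with $\frac\lambda2I\le L\le CI$. For $0\le a\le k$, put
\begin{equation}\label{eq:P}
\Pi_{k,a}=\prod_{j=a+1}^k(I-\gamma_jL),\qquad
P_{k,a}=\sum_{j=a}^k\gamma_{j+1}\Pi_{j,a}=L^{-1}(I-\Pi_{k+1,a}),
\end{equation}
and $\Pi_k=\Pi_{k,0}$, $P_k=P_{k,0}$, $P_{-1}=0$. Let $\tau_k=\sum_{j\le k}\gamma_j$. Since $\|I-\gamma L\|_{op}^2\le1-\lambda\gamma+C\gamma^2$ and $\sum\gamma_j^2<\infty$,
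\begin{equation}\label{eq:Pi}
\|\Pi_{k,a}\|_{op}\le Ce^{-\lambda(\tau_k-\tau_a)/4}.
\end{equation}
Therefore $\Delta_k(L,V):=P_kVP_k-P_{k-1}VP_{k-1}$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta_k(L,V)\|_F\le\omega_k\|V\|_F,\qquad\sum_{k\ge0}\Delta_k(L,V)=L^{-1}VL^{-1}.
\end{equation}

\begin{lem}\label{lem:cohort}
Consider a cohort of $q$ probes with deterministic centre $h\in\cB$, and omit the index $s$. Suppose that each of the maps $D=D_k,D'_k$ satisfies, for all $v\in H$,
\begin{equation}\label{eq:D}
\|\E D(v)-Lv\|\le\eta\|v\|,\qquad\|D(v)-\E D(v)\|_2\le\sigma\|v\|,
\end{equation}
with $\eta\le\lambda/4$ and $\sigma\le C$. A probe started from a deterministic $v_0=z$ satisfies
\begin{equation}\label{eq:probe}
\|v_k\|_2\le\omega_k\|z\|,\quad\|\E v_k-\Pi_kz\|\le\eta\,\omega_k\|z\|,\quad\|v_k-\Pi_kz\|_2\le(\eta+\sigma)\omega_k\|z\|.
\end{equation}
For the cohort itself,
\begin{equation}\label{eq:cohort}
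\|T_k\|_2\le\omega_k,\quad\|\E T_k-\Delta_k(L,\varphi(h))\|_F\le\eta\,\omega_k,\quad\|T_k-\E T_k\|_2\le(q^{-1/2}+\eta+\sigma)\omega_k.
\end{equation}
\end{lem}

\begin{proof}
The map $D_k$ is independent of $v_{k-1}$, and $\langle v,\E D_k(v)\rangle\ge\frac\lambda4\|v\|^2$. Hence
\[
\E\|v_k\|^2\le\big(1-\tfrac\lambda2\gamma_k+C\gamma_k^2\big)\E\|v_{k-1}\|^2,
\]
which gives $\|v_k\|_2\le Ce^{-\lambda\tau_k/4}\|z\|$. With $\zeta_a=D_a(v_{a-1})-Lv_{a-1}$, induction yields
\begin{equation}\label{eq:duh}
v_k=\Pi_kz-\sum_{a=1}^k\gamma_a\Pi_{k,a}\zeta_a,\qquad u_k=P_kz-\sum_{a=1}^k\gamma_aP_{k,a}\zeta_a.
\end{equation}
By \eqref{eq:D}, $\|\E\zeta_a\|\le\eta\|v_{a-1}\|_2$ and $\|\zeta_a\|_2\le(\eta+\sigma)\|v_{a-1}\|_2$. By \eqref{eq:Pi},
\[
\sum_{a=1}^k\gamma_a\|\Pi_{k,a}\|_{op}\|v_{a-1}\|_2\le C\tau_ke^{-\lambda\tau_k/4}\|z\|.
\]
This proves \eqref{eq:probe}.

The operator $T_k$ is the mean over the probes of
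\[
Y_k=\sum_{\max(j,l)=k}\gamma_{j+1}\gamma_{l+1}\,v_j\odot v'_l .
\]
Replacing $v_j$ and $v_l'$ by $\Pi_jv_0$ and $\Pi_lv_0$ gives $Y_k^0=\Delta_k(L,v_0\otimes v_0)$. Write
\[
v_j\odot v'_l-\Pi_jv_0\odot\Pi_lv_0=(v_j-\Pi_jv_0)\odot v'_l+\Pi_jv_0\odot(v'_l-\Pi_lv_0).
\]
Given $v_0$, the sequences $(v_j)$ and $(v'_l)$ are independent. Thus \eqref{eq:probe} and $\E\|v_0\|^4\le C$ imply
\[
\|\E[Y_k-Y_k^0]\|_F\le\eta\,\omega_k,\qquad\|Y_k-Y_k^0\|_2\le(\eta+\sigma)\omega_k.
\]
The $q$ variables $Y_k^0$ are independent, with mean $\Delta_k(L,\varphi(h))$ and $\|Y_k^0\|_2\le\omega_k$. Minkowski's inequality now gives \eqref{eq:cohort}.
\end{proof}

\subsubsection{The whole estimate}

Let $\cG_t=\sigma(X_i,\ i\le n_t;\ \ell_s,\ s\le t)$ and $\E_s=\E[\,\cdot\,|\cG_{s-1}]$. The variable $W_{s,k}$ is $\cG_{s+k}$-measurable, and $\ell_s$ is independent of the data and of $\cG_{s-1}$. We define events $\Omega_s\in\cG_{s-1}$ on which Lemma \ref{lem:cohort} applies conditionally. They are empty for $s<s_0$, where $s_0$ is a large constant. For $s\ge s_0$ they are as follows.

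For the choice \eqref{eq:I}, let $\Omega_s=\{\|c_s-m\|\le s^{-1/3}\}$ and $h_s=m$. On $\Omega_s$, \textbf{(A4)} and \textbf{(A7)} give \eqref{eq:D} with $L=\Gamma$ and
\[
\eta=\eta_s:=3C_\epsilon\Big(r_s+\frac{\|c_s-m\|^2}{r_s}\Big)\le Cs^{-1/6},\qquad\sigma^2=\frac{C_\beta r_s^{2\beta-2}}{b_s}\le C_\beta .
\]
Moreover $\|\varphi(c_s)-S\|_F\le C\eta_s$, by \textbf{(A6)} and the inequality $2x\le r+x^2/r$.

For the choice \eqref{eq:II}, let $\Omega_s=\{\|c_s-m\|\le s^{-1/5}\}$, with $h_s=c_s$ on $\Omega_s$. On $\Omega_s$, \textbf{(A8)} gives \eqref{eq:D} with $L=\Gamma_{c_s}$, $\eta=\eta_s:=C/s$ and $\sigma^2=C/q_s$.

In both cases, put $h_s=m$ outside $\Omega_s$, and $\Delta_{s,k}=\Delta_k(\Gamma_{h_s},\varphi(h_s))$. On $\Omega_s$ we have obtained
\begin{equation}\label{eq:cond}
\E_s\|T_{s,k}\|_F^2\le\omega_k,\qquad\|\E_sT_{s,k}-\Delta_{s,k}\|_F\le\eta_s\omega_k,\qquad\E_s\|T_{s,k}-\E_sT_{s,k}\|_F^2\le\frac{\omega_k}{q_s}.
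\end{equation}
Under \textbf{(A5b)}, Markov's inequality, \eqref{eq:mom} and $n_{s-1}\ge s$ give
\begin{equation}\label{eq:bad}
\PP(\Omega_s^c)=O(s^{-j})\quad\text{for every }j.
\end{equation}
With $F(h)=\Gamma_h^{-1}\varphi(h)\Gamma_h^{-1}$ as before, \eqref{eq:def} and \eqref{eq:Delta} yield
\begin{equation}\label{eq:dec}
Q_t\Sigma_{n_t}=\sum_{s\le t}q_sF(h_s)+M_t+B_t+R_t,
\end{equation}
where $M_t=\sum_{k\ge0}M_{t,k}$ and
\begin{align*}
M_{t,k}&=\sum_{s\le t-k}q_s\ind_{\Omega_s}(W_{s,k}-\E_sW_{s,k}),\qquad
B_t=\sum_{s+k\le t}q_s\ind_{\Omega_s}(\E_sW_{s,k}-\Delta_{s,k}),\\
R_t&=\sum_{s+k\le t}q_s\ind_{\Omega_s^c}(W_{s,k}-\Delta_{s,k})-\sum_{s\le t}\sum_{k>t-s}q_s\Delta_{s,k}.
\end{align*}

\begin{lem}\label{lem:terms}
For both choices of parameters,
\[
\Big\|\max_{u\le t}\|M_{u,k}\|_F\Big\|_2\le\omega_k\sqrt{Q_t},\qquad\|B_t\|_F\le C\sum_{s\le t}q_s\Big(\eta_s+\frac1s\Big),\qquad\|R_t\|_2\le Cq_t.
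\]
Only the last bound uses \textbf{(A5b)}.
\end{lem}

\begin{proof}
Since $p_{s,k}^{-1}-1\le(k+1)^2/q_s^2$, we have on $\Omega_s$
\begin{equation}\label{eq:roulette}
\E_sW_{s,k}=\E_s\oT_{s,k},\qquad\E_s\|W_{s,k}-\oT_{s,k}\|_F^2=(p_{s,k}^{-1}-1)\,\E_s\|\oT_{s,k}\|_F^2\le\frac{\omega_k}{q_s^2}.
\end{equation}
A projection on a ball is $1$-Lipschitz, so it does not increase the variance. By \eqref{eq:cond}, the term of index $s$ in $M_{t,k}$ therefore has second moment at most $q_s\omega_k$. This term is $\cG_{s+k}$-measurable and centred given $\cG_{s-1}$. Splitting the indices $s$ according to their residue modulo $k+1$ expresses $M_{\cdot,k}$ as a sum of $k+1$ martingales. Doob's inequality, applied to each of them, gives the first bound.

The second bound follows from \eqref{eq:cond}, \eqref{eq:roulette} and $\|T_{s,k}-\oT_{s,k}\|_F\le(k+1)^3\|T_{s,k}\|_F^2/s$.

Finally, $p_{s,k}^{-1}\le(k+1)^2$ and $\|\oT_{s,k}\|_F\le s/(k+1)^3$ give
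\[
\|\ind_{\Omega_s^c}(W_{s,k}-\Delta_{s,k})\|_2\le\PP(\Omega_s^c)^{1/2}\big(s(k+1)^{-2}+\omega_k\big),
\]
which is summable in $(s,k)$ by \eqref{eq:bad}. The last sum in $R_t$ has norm at most $q_t\sum_kk\omega_k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

Here $Q_t=t$ and $F(h_s)=\Sigma$, so that $t(\Sigma_{n_t}-\Sigma)=M_t+B_t+R_t$. By \eqref{eq:mom}, $\|\eta_s\|_2\le Cs^{-1/2}$. Lemma \ref{lem:terms} then gives $\|\Sigma_{n_t}-\Sigma\|_2\le Ct^{-1/2}$. If $n_t\le n<n_{t+1}$ and $t\ge1$, then $n\le4(t+1)^{2-\beta}$, whence $t\ge cn^{1/(2-\beta)}$. This proves the first assertion, the case $n<n_1$ being trivial.

For the second one, \eqref{eq:as} shows that almost surely $\Omega_s$ occurs for all large $s$. Since all lifetimes are finite, $R_t$ is almost surely bounded. Again by \eqref{eq:as}, $\eta_s=o(s^{-1/2}(\ln s)^{1+\delta/2})$, so that $\|B_t\|_F=o(\sqrt t(\ln t)^{1+\delta/2})$ almost surely. Lastly, Lemma \ref{lem:terms} gives
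\[
\PP\Big(\max_{u\le2^j}\|M_u\|_F>j2^{j/2}\Big)\le Cj^{-2}.
\]
By the Borel--Cantelli lemma, $\|M_t\|_F=O(\sqrt t\ln t)$ almost surely, and the result follows. \qed

\subsection{Proof of Theorem \ref{th:lower}}

For $x=(\rho,\varepsilon_0,\varepsilon_1,\varepsilon_2)$, let $g(x,\cdot)$ be the function which vanishes at $0$ and has derivative
\[
\nabla g(x,h)=h+\varepsilon_0+\rho^\beta\big(\varepsilon_1\sin(h/\rho)+\varepsilon_2\cos(h/\rho)\big).
\]
Under both laws, $\rho=\frac12n^{-1/(4-2\beta)}$ and the $\varepsilon_j$ are independent signs, with $\E\varepsilon_0=\E\varepsilon_2=0$. The laws differ by $\theta=\E\varepsilon_1$, which is $0$ or $\rho^{2-\beta}$. We have
\[
G'(h)=h+\theta\rho^\beta\sin(h/\rho),\qquad\varphi(h)=1+\rho^{2\beta}+h^2+2\theta\rho^\beta h\sin(h/\rho).
\]
Hence $m=0$, $\frac12\le G''\le\frac32$, $|G'''|\le1$ and $|\nabla g(x,h)|\le|h|+3$. On $(-1,1)$, we also have $|\varphi(h)-\varphi(0)|\le2|h|$ and $|\nabla g(x,h)-\nabla g(x,h')|\le6|h-h'|^\beta$. The assumptions thus hold uniformly in $n$.

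Since $\rho\le1/2$, the two values of $\Sigma$ differ by $(1+\rho^{2\beta})(1-(1+\rho)^{-2})\ge\rho$. The Kullback--Leibler divergence of the second law of the sample from the first is at most $n\rho^{4-2\beta}\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. The test which selects the value of $\Sigma$ closest to $\widehat\Sigma_n$ therefore errs with probability at least $1/4$ under one of the laws. Under this law, the risk is at least $(\rho/2)^2/4=n^{-1/(2-\beta)}/64$. \qed

\subsection{Proof of Theorem \ref{th:eff}}

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|_2$ when they are applied to random elements. The operators \eqref{eq:P} are those of $L=\Gamma$, and carry a superscript $h$ when $L=\Gamma_h$. By \textbf{(A8a)}, $\E[A(X)v]=\Gamma v$ and $\|A(X)v\|_2\le C\|v\|$. Summing over an orthonormal basis gives
\begin{equation}\label{eq:AV}
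\|(A(X)-\Gamma)V\|_2\le C\|V\|_F,\qquad V\in\mathcal S(H).
\end{equation}
In particular, $\psi$ and the following functions are centred and square integrable:
\[
f_{k,0}(X)=P_k(Z\otimes Z-S)P_k,\qquad f_{k,a}(X)=-2\gamma_a\Sym\big(P_{k,a}(A(X)-\Gamma)\Pi_{a-1}SP_k\big),\quad1\le a\le k.
\]
The next lemma linearizes the contribution of one cohort.

\begin{lem}\label{lem:lin}
For fixed $k$, as $s\to\infty$,
\[
\ind_{\Omega_s}\sum_{j=0}^k(W_{s,j}-\E_sW_{s,j})=\Lambda_{s,k}+o(q_s^{-1/2}),\qquad
\Lambda_{s,k}:=\sum_{a=0}^k\frac1{q_{s+a}}\sum_{i\in I_{s+a}\cup I'_{s+a}}f_{k,a}(X_i).
\]
\end{lem}

\begin{proof}
Write $q=q_s$. The variable $\Lambda_{s,k}$ is $O(q^{-1/2})$ and independent of $\cG_{s-1}$, so $\ind_{\Omega_s^c}\Lambda_{s,k}=o(q^{-1/2})$. We may thus work conditionally on $\cG_{s-1}$, on $\Omega_s$, with $h=c_s$. All the estimates below are uniform over $\|h-m\|\le s^{-1/5}$.

\smallskip
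\textbf{One probe.} Let $E_a=b_{s+a}^{-1}\sum_{i\in I_{s+a}}(A(X_i)-\Gamma)$. By \textbf{(A8a)} and the mean value inequality, uniformly over unit vectors $w$,
\[
r_s^{-1}\big(\nabla g(X,h+r_sw)-\nabla g(X,h)\big)=A(X)w+o(1).
\]
For deterministic $v$, the variable $D_{s,a}(v)-\Gamma_hv-E_av$ thus has variance $o(1/q)\|v\|^2$. Its mean is $O(r_s)\|v\|$, and $r_s=o(q^{-1/2})$.

Start a probe from a deterministic $z$. By \eqref{eq:probe} and the continuity of $\Gamma_h$, we have $v_{a-1}=\Pi_{a-1}z+o(1)\|z\|$, and $v_{a-1}$ is independent of block $s+a$. It follows that
\[
\zeta_a=D_{s,a}(v_{a-1})-\Gamma_hv_{a-1}=E_a\Pi_{a-1}z+o(q^{-1/2})\|z\|.
\]
Since $P^h_{k,a}\to P_{k,a}$ in operator norm, \eqref{eq:duh} gives
\[
u_k=P^h_kz+Jz+o(q^{-1/2})\|z\|,\qquad J=-\sum_{a=1}^k\gamma_aP_{k,a}E_a\Pi_{a-1}.
\]
The same holds for $u'_k$, with the operator $J'$ built from the second halves of the blocks. The deviations $u_k-P_k^hz$ and $u'_k-P_k^hz$ are independent, so their product is $O(1/q)\|z\|^2$.

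\smallskip
\textbf{The cohort.} Let $\widetilde S$ and $\widehat S$ be the means over block $s$ of $\nabla g(X_i,h)^{\otimes2}$ and $\nabla g(X_i,m)^{\otimes2}$. We apply the previous step given block $s$ and average over the probes. By Minkowski's inequality,
\[
U_{s,k}=P^h_k\widetilde SP^h_k+\Sym\big((J+J')\widetilde SP^h_k\big)+o(q^{-1/2}).
\]
As $h\to m$, $\nabla g(X,h)$ tends to $Z$ in $L^2$ and stays bounded in $L^8$, so it tends to $Z$ in $L^4$. By independence of the observations,
\[
\widetilde S-\varphi(h)=\widehat S-S+o(q^{-1/2}).
\]
In particular $\widetilde SP_k^h=SP_k+o(1)$, because $q\to\infty$. Since $\widetilde S$ is independent of $(J,J')$, \eqref{eq:AV} allows us to replace $\widetilde SP^h_k$ by $SP_k$ in the second term of $U_{s,k}$. Recalling that $b_{s+a}^{-1}=2/q_{s+a}$, we obtain
\begin{equation}\label{eq:U}
U_{s,k}=P_k^h\varphi(h)P_k^h+\Lambda_{s,k}+o(q^{-1/2}).
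\end{equation}

\smallskip
\textbf{Projection and lifetime.} Fix $j\le k$ and $\varepsilon>0$. Apply \eqref{eq:U} to $j$ and $j-1$, and approximate each $f_{j,a}$ and $f_{j-1,a}$ within $\varepsilon$ in $L^2$ by a bounded centred function. This places $T_{s,j}$ within $(C_k\varepsilon+o(1))q^{-1/2}$ of a random operator whose norm is bounded by a constant independent of $s$. For large $s$, this operator belongs to the ball of radius $s/(j+1)^3$. As $\|T_{s,j}-\oT_{s,j}\|_F$ is the distance to that ball and $\varepsilon$ is arbitrary, $T_{s,j}-\oT_{s,j}=o(q^{-1/2})$.

By \eqref{eq:roulette}, $W_{s,j}-\oT_{s,j}=O(1/q)$. Hence $\sum_{j\le k}W_{s,j}=U_{s,k}+o(q^{-1/2})$. Subtracting conditional expectations in \eqref{eq:U} proves the lemma.
\end{proof}

We now treat the terms of \eqref{eq:dec}. Note that $Q_t=n_t-1$ and $q_t\le2n_t^{1/4}$. By Lemma \ref{lem:terms},
\[
B_t+R_t=O(q_t\ln(2t))=o(\sqrt{n_t}).
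\]

\textbf{The term $M_t$.} Fix $k$. The remainder in Lemma \ref{lem:lin} is $\cG_{s+k}$-measurable and centred given $\cG_{s-1}$. Splitting the indices modulo $k+1$ again, the sum of these remainders with weights $q_s$ has second moment at most $(k+1)\sum_{s\le t}o(q_s)=o(n_t)$. The cohorts $s>t-k$ contribute $O(\sqrt{q_t})$ to $\sum_{j\le k}M_{t,j}$. With $\psi_k=\sum_{a\le k}f_{k,a}$, we get
\[
\sum_{j\le k}M_{t,j}=\sum_{s\le t-k}q_s\Lambda_{s,k}+o(\sqrt{n_t})=\sum_{i\le n_t}\psi_k(X_i)+o(\sqrt{n_t}).
\]
For the last equality, observe that the independent centred variables $f_{k,a}(X_i)$ of block $s+a$ have coefficient $q_s/q_{s+a}\to1$, and that only $k$ blocks are missing for each $a$.

By \eqref{eq:Pi} and \eqref{eq:AV}, $\|f_{k,a}(X)\|_2\le\omega_a$ uniformly in $k$. For fixed $a$, $P_{k,a}\to\Gamma^{-1}$ in operator norm as $k\to\infty$, and $\sum_{a\ge1}\gamma_a\Pi_{a-1}=\Gamma^{-1}$. By dominated convergence, $\psi_k(X)\to\psi_\infty(X)$ in $L^2$. Moreover, $\|\sum_{j>k}M_{t,j}\|_2\le\sqrt{Q_t}\sum_{j>k}\omega_j$ by Lemma \ref{lem:terms}. Letting $t$, and then $k$, tend to infinity gives
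\begin{equation}\label{eq:M}
M_t=\sum_{i\le n_t}\psi_\infty(X_i)+o(\sqrt{n_t}).
\end{equation}

\textbf{The centres.} By \textbf{(A3)} and \textbf{(A8b)}, $F:\cB\to\mathcal S(H)$ has a Lipschitz derivative. Thus
\[
\|F(h_s)-\Sigma-F'(m)[c_s-m]\|_F\le C\|c_s-m\|^2+C\ind_{\Omega_s^c}\|c_s-m\|,
\]
which is $O(n_{s-1}^{-\alpha})$ by \eqref{eq:mom} and \eqref{eq:bad}. Since $n_s\le3n_{s-1}$, these errors, weighted by $q_s=n_s-n_{s-1}$, sum to $O(n_t^{1-\alpha})=o(\sqrt{n_t})$.

For $n_{s-1}\le i<n_s$, we have $c_s-m_i=\sum_{j=n_{s-1}}^{i-1}\gamma_j\nabla g(X_{j+1},m_j)$. Hence there are deterministic $a_j\in[0,q_t]$ such that
\[
\sum_{s\le t}q_s(c_s-m)-\sum_{i<n_t}(m_i-m)=\sum_{j<n_t}a_j\gamma_j\nabla g(X_{j+1},m_j).
\]
The martingale part of the right-hand side is $O(q_t)$, because $\sum\gamma_j^2<\infty$. By \textbf{(A4)} and \textbf{(A5)}, $\|\nabla G(h)\|\le C\|h-m\|$ on $H$. The predictable part is therefore $O(q_t\sum_{j<n_t}j^{-3\alpha/2})$, which is $o(\sqrt{n_t})$ since $3\alpha/2>3/4$. Using \eqref{eq:lin}, we conclude that
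\begin{equation}\label{eq:centres}
\sum_{s\le t}q_sF(h_s)=Q_t\Sigma-\sum_{i\le n_t}F'(m)\big[\Gamma^{-1}\nabla g(X_i,m)\big]+o(\sqrt{n_t}).
\end{equation}
Inserting \eqref{eq:M} and \eqref{eq:centres} in \eqref{eq:dec} proves \eqref{eq:eff} along $(n_t)$. It extends to all $n$ because $n_{t+1}/n_t\to1$. The limit of the risk follows, and the limit law is given by the Central Limit Theorem for independent, identically distributed, square integrable variables in the Hilbert space $\mathcal S(H)$.

\medskip

\textbf{Optimality.} Let $f$ be bounded and centred. The perturbed gradient is $\nabla G(h)+\theta\E[f(X)\nabla g(X,h)]$, which is continuously differentiable in $(\theta,h)$ by \textbf{(A8a)}. By the implicit function theorem, it has a unique zero near $m$, namely
\[
m_\theta=m-\theta\,\Gamma^{-1}\E[f(X)Z]+o(\theta).
\]
At this point, the perturbed Hessian and covariance are
\[
\Gamma_{m_\theta}+\theta\E[f(X)A(X)]+o(\theta)\qquad\text{and}\qquad\varphi(m_\theta)+\theta\E[f(X)Z\otimes Z]+o(\theta),
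\]
in operator norm and in Frobenius norm respectively. Since $\E f(X)=0$, expanding the product gives
\[
\Sigma(\theta f)=F(m_\theta)+\theta\E[f(X)\psi_\infty(X)]+o(\theta)=\Sigma+\theta\E[f(X)\psi(X)]+o(\theta).
\]
The scores $f$ form a dense linear subspace of the centred square integrable functions, so $\psi$ is the efficient influence function. For an $\mathbb R^d$-valued functional with efficient influence function $\widetilde\psi$ relative to a linear space of scores, the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV} bounds the left-hand side of \eqref{eq:lam} from below by $\E\|\widetilde\psi(X)\|^2$. We apply it to the first $d$ coordinates of $\Sigma$ in an orthonormal basis of $\mathcal S(H)$ and let $d\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:cost}}

Let $X=(Y,\Xi)$, where $Y=(Y_j)_{j\ge1}$ and $\Xi=(\Xi_{jl})_{j,l\ge1}$ is symmetric. The variables $Y_j$ and $\Xi_{jl}$, $j\le l$, are independent centred Gaussians of variance $1$, except that $\Xi_{jj}$ has variance $2$. With $K=\operatorname{diag}(2^{-j})$, $KY$ is a Gaussian element of $\ell^2$ and $K\Xi K$ is a Gaussian element of $\mathcal S(\ell^2)$. Put
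\[
g(X,h)=\tfrac12\|h\|^2+\tfrac12\langle h,K\Xi Kh\rangle+\langle KY,h\rangle.
\]
Then $G(h)=\|h\|^2/2$, $m=0$, $\Gamma=I$ and $\Sigma=K^2$, while $\varphi-K^2$ is a continuous quadratic map. All the assumptions hold and $F'(0)=0$. For $j\ne l$,
\begin{equation}\label{eq:psijl}
\psi(X)_{jl}=2^{-j-l}\big(Y_jY_l-(4^{-j}+4^{-l})\,\Xi_{jl}\big).
\end{equation}

Fix $d\ge2$, and let $\Xi^{(i)}$ be the upper left $d\times d$ corner of the array in $X_i$. Reveal to the estimator, at no cost, everything except these corners. A gradient evaluation can then be simulated by one product $\Xi^{(i)}w$. By linearity, and after removing redundant products, we may assume that $w$ is a unit vector orthogonal to the span $V$ of the vectors already used with the same $i$. There are at most $\min(N_n,nd)$ such products. The \emph{transcript} consists of the revealed variables, the auxiliary randomness and these products.

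For $j<l\le d$, let $\PP^{jl}$ be the law under which the entries $(j,l)$ and $(l,j)$ of each $\Xi^{(i)}$ have mean $n^{-1/2}$. Let $\Theta$ be the corresponding mean matrix. Let $\mathcal K_{jl}$ be the Kullback--Leibler divergence of the law of the transcript under $\PP$ from its law under $\PP^{jl}$.

\medskip

\textbf{Upper bound on $\mathcal K_{jl}$.} We use a conditioning argument for adaptive products with a Gaussian matrix, as in \cite{SER}. Let $\pi$ be the projection on $V^\perp$. The centred matrix has an orthogonally invariant law, with independent entries up to symmetry. By induction on the products, given the past, $\pi\Xi^{(i)}\pi$ is therefore a matrix of the same type on $V^\perp$, with mean $0$ under $\PP$ and $\pi\Theta\pi$ under $\PP^{jl}$.

The component of $\Xi^{(i)}w$ in $V$ is known by symmetry. Its component in $V^\perp$ is conditionally Gaussian, with covariance $\pi+w\otimes w$ and mean $0$ or $\pi\Theta w$. This product contributes at most $\|\Theta w\|^2/2=(w_j^2+w_l^2)/(2n)$ to the divergence. Since $\sum_{j<l}(w_j^2+w_l^2)=d-1$, the chain rule gives
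\begin{equation}\label{eq:KL}
\sum_{j<l\le d}\mathcal K_{jl}\le\frac{d-1}{2n}\,\E[N_n].
\end{equation}

\textbf{Lower bound on $\mathcal K_{jl}$.} Let $\chi_n=n^{-1/2}\sum_{i\le n}\Xi^{(i)}_{jl}$. The $Y$ components are revealed, so \eqref{eq:psijl} and the hypothesis provide a function of the transcript which equals $\chi_n$ up to an error tending to $0$ in $\PP$-probability. The likelihood ratio of the samples is $\exp(\chi_n-1/2)$, which is bounded in $L^2(\PP)$. The error thus also tends to $0$ under $\PP^{jl}$.

This function of the transcript converges in law to $\mathcal N(0,1)$ under $\PP$ and to $\mathcal N(1,1)$ under $\PP^{jl}$. By the data processing inequality and the lower semicontinuity of the divergence, $\liminf_n\mathcal K_{jl}\ge1/2$. With \eqref{eq:KL}, this gives $\liminf_n\E[N_n]/n\ge d/2$. Since $d$ is arbitrary, the theorem follows. \qed

\appendix

\section{Proof of Lemma \ref{lem:sgd}}

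By \textbf{(A3)} and \textbf{(A4)}, there is $\rho\in(0,1]$ such that $\langle\nabla G(h),h-m\rangle\ge\frac\lambda2\|h-m\|^2$ when $\|h-m\|\le\rho$. Convexity along the rays issued from $m$ then gives, on $H$,
\[
\langle\nabla G(h),h-m\rangle\ge\tfrac\lambda2\|h-m\|\min\{\|h-m\|,\rho\}.
\]
Put $x_n=m_n-m$ and $a_{n,p}=\E\|x_n\|^{2p}$. We use \textbf{(A5)} and the inequality
\[
\|x+y\|^{2p}\le\|x\|^{2p}+2p\|x\|^{2p-2}\langle x,y\rangle+C\big(\|x\|^{2p-2}\|y\|^2+\|y\|^{2p}\big).
\]
For every $R\ge1$, they yield
\[
a_{n+1,p}\le(1+C\gamma_n^2)a_{n,p}-\frac{c\gamma_n}R\,\E\big[\|x_n\|^{2p}\ind_{\{\|x_n\|\le R\}}\big]+C\gamma_n^2a_{n,p-1}+C\gamma_n^{2p}.
\]
Dropping the negative term, induction on $p$ shows that $\sup_na_{n,p}<\infty$ for all $p$.

Recall Chung's lemma: if a nonnegative sequence satisfies $a_{n+1}\le(1-cn^{-u})a_n+Cn^{-v}$ for large $n$, with $0<u<1$ and $v>u$, then $a_n=O(n^{u-v})$. Take $R=n^\nu$ with $\nu=(1-\alpha)/2$. As all moments are bounded, $\E[\|x_n\|^{2p}\ind_{\{\|x_n\|>R\}}]$ decreases faster than any power of $n$. Chung's lemma with $u=\alpha+\nu$ and induction on $p$ give $a_{n,p}\le Cn^{-p(\alpha-\nu)}$ for all $p$. The same tail term with $R=1$ is now also smaller than any power of $n$. Repeating the induction with $R=1$ gives $a_{n,p}\le Cn^{-p\alpha}$.

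Next, let $\xi_{i+1}=\nabla g(X_{i+1},m_i)-\nabla G(m_i)$ and $\delta_i=\nabla G(m_i)-\Gamma x_i$. By \textbf{(A4)} inside $\cB$ and \textbf{(A5)} outside, $\|\delta_i\|\le C\|x_i\|^2$. We have
\[
\Gamma\sum_{i=1}^nx_i=\sum_{i=1}^n\frac{x_i-x_{i+1}}{\gamma_i}-\sum_{i=1}^n\delta_i-\sum_{i=1}^n\xi_{i+1}.
\]
In $L^{2p}$, the first sum on the right is $O(n^{\alpha/2})$ by summation by parts, and the second is $O(n^{1-\alpha})$. The third is $O(\sqrt n)$ by Burkholder's inequality in Hilbert spaces. This proves \eqref{eq:mom}, with constants depending only on the stated quantities.

Under \textbf{(A8a)} and \textbf{(A5)}, the martingale differences $\xi_{i+1}-\nabla g(X_{i+1},m)$ have second moment at most $C\E\|x_i\|^2$, which tends to $0$. Their sum is thus $o(\sqrt n)$ in $L^2$, and \eqref{eq:lin} follows. \qed

\end{document}
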